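\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\obs}{\mathrm{obs}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Exponents of observability]{The exponents of final-state observability for the heat equation with moving sensor sets}
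\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Heat equation, moving sensor set, observability, null-controllability, Lebesgue exponents, mean thickness}
\subjclass[2020]{Primary 93B07; Secondary 35K05, 35Q93, 93B05}

\begin{document}

\begin{abstract}
For the heat equation on $\RR^d$ with time-dependent sensor sets, we determine which sets of exponents
$(p,r)\in[1,\infty)\times[1,\infty]$ occur as the exact range of validity of the final-state observability estimate in
$L^r(0,T;L^p)$. They are precisely the $F_\sigma$-sets that are stable under increasing $r$, and each of them is realized by an open,
mean thick sensor set. In particular, among finite $p$, observability may hold only for $p=2$, or exactly for $p\neq2$.
\end{abstract}
\maketitle

\section{Introduction}

Final-state observability of the heat equation on $\RR^d$ from a fixed sensor set is decided by geometry alone: the set has to be
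\emph{thick}. This was shown for $L^2$ in \cite{EV,WWZZ} and carried over to $L^p$ in \cite{GST,BGaST}. For sensor sets that move,
Gabel and Seelmann \cite{GS}, building on \cite{BEP,BGST}, proved that \emph{uniform thickness} on a set of times of positive measure is
sufficient. They also drew attention to the gap between this condition and the necessary condition of \emph{mean thickness}. Wang and
Zhang \cite{WZ} have since shown that mean thickness is not sufficient.

The Banach space estimate in \cite{GS} involves two exponents, $p$ in space and $r$ in time, but neither of the two geometric conditions
refers to them. This suggests a question that comes before any attempt to close the gap and that, to our knowledge, has not been asked:
\emph{does observability from a moving sensor set depend on $(p,r)$, and if so, in which ways can it do so?} We answer this question
completely for $p<\infty$. H\"older's inequality in time and a semicontinuity argument each impose one restriction, and there are no
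others. Thus there is no monotonicity in $p$, no interpolation, and no characterization of observability that is free of the exponents.

\section{Exponents of observability for moving sensor sets}

We work in the following setting.

\begin{hypo}\label{hyp}
Let $d\in\NN$ and $T>0$, and let $\cO\subseteq(0,T)\times\RR^d$ be measurable, with sections
$\cO_t\coloneqq\{x\colon(t,x)\in\cO\}$.
\end{hypo}

The section $\cO_t$ is the sensor set at time $t$. For $p\in[1,\infty)$ and $r\in[1,\infty]$ we write
\[
 \norm{u}_{\cO,p,r}\coloneqq\norm[\big]{\,t\mapsto\norm{u(t)}_{L^p(\cO_t)}}_{L^r(0,T)} .
\]
Let $\cE(\cO)$ be the set of all $(p,r)\in[1,\infty)\times[1,\infty]$ for which there is a constant $C_\obs$ with
\begin{equation}\label{OBS}\tag{OBS}
 \norm{u(T)}_{L^p(\RR^d)}\leq C_\obs\norm{u}_{\cO,p,r}
 \quad\text{for all }u(t)=\ee^{t\Delta}u_0,\ u_0\in L^p(\RR^d).
\end{equation}
Here $[1,\infty]$ carries its usual compact topology. Recall that an $F_\sigma$-set is a countable union of closed sets.

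\begin{thm}\label{thm:main}
Let $d\in\NN$, $T>0$, and $S\subseteq[1,\infty)\times[1,\infty]$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $S=\cE(\cO)$ for some $\cO$ as in Hypothesis~\ref{hyp}.
\item $S$ is an $F_\sigma$-set, and $(p,r)\in S$ implies $(p,\tilde r)\in S$ for all $\tilde r\geq r$.
\item $S=\cE(\cO)$ for some open set $\cO\subseteq(0,T)\times\RR^d$ satisfying
\begin{equation}\label{eq:fraction}
 \abs{\{t\colon x\in\cO_t\}}\geq T/288\quad\text{for almost all }x\in\RR^d.
\end{equation}
\end{enumerate}
\end{thm}

The substance of the theorem is the implication from (b) to (c). Its proof is constructive, and the set $\cO$ depends only on time and on
one space variable.

\subsection*{Discussion and extensions}

We begin by relating Theorem~\ref{thm:main} to what is known.

\begin{rem}
(1) Suppose that there are a set $E\subseteq(0,T)$ of positive measure and $L,\rho>0$ such that
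$\abs{\cO_t\cap Q}\geq\rho\abs Q$ for all $t\in E$ and all translates $Q$ of $(0,L)^d$. Then \eqref{OBS} holds for all exponents by
\cite[Theorem~2.2 and Example~2.5]{GS}. Conversely, \eqref{OBS} for one pair with $r<\infty$ implies mean thickness, that is,
$T^{-1}\int_0^T\abs{\cO_t\cap Q}\dd t\geq\rho\abs Q$ for some $L,\rho>0$ and all such $Q$, see \cite[Theorem~4.10]{BGST}. For a fixed
sensor set the two conditions coincide, so that \eqref{OBS} holds for all finite exponents or for none. Theorem~\ref{thm:main} lists all
the sets of exponents that occur in the gap between the two conditions.

(2) In $L^2$, mean thickness characterizes approximate null-controllability with uniform cost \cite{AM}. Whether it also yields
observability was asked in \cite{BEP} and answered negatively in \cite[Theorem~5.3]{WZ}, which is the earlier result closest to ours.
Since \eqref{eq:fraction} implies mean thickness on every scale, the case $S=\emptyset$ of Theorem~\ref{thm:main} is another such
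counterexample. The remaining cases show that no replacement for mean thickness can be equivalent to \eqref{OBS} for two different pairs
of exponents. Indeed, any two pairs are separated by a set of the form $S=\{p\}\times[r,\infty]$.
\end{rem}

The following choices of $S$ illustrate the range of possibilities.

\begin{example}
(1) Let $P\subseteq[1,\infty)$ be an $F_\sigma$-set and $S=P\times[1,\infty]$. We obtain a moving sensor set that observes the heat equation
in $L^p$, $p<\infty$, if and only if $p\in P$, whatever the value of $r$. One may take for $P$ the set $\{2\}$, its complement, the
rationals, or a Cantor set. In particular, \eqref{OBS} can neither be interpolated nor be extended from one exponent to nearby ones.

(2) For $S=[1,\infty)\times[2,\infty]$, we obtain observability in $L^2(0,T;L^2)$ but not in $L^r(0,T;L^2)$ for any $r<2$.

(3) Let $q\in(1,\infty)$, with conjugate exponent $q'$. By the usual duality \cite{DR}, \eqref{OBS} with $p=r=q'$ is equivalent to
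null-controllability in $L^q(\RR^d)$ with $L^q$-controls supported in the time reversal of $\cO$. Hence, for every $F_\sigma$-set
$P\subseteq(1,\infty)$ there is an open control region in $(0,T)\times\RR^d$ for which this null-controllability holds if and only if
$q\in P$.
\end{example}

\begin{rem}
Theorem~\ref{thm:main} makes no assertion about $p=\infty$, or about the other elliptic operators in \cite[Example~2.5]{GS}. Nor does it
decide whether a given sensor set, such as the pair of half-lines in \cite[Remark~2.6]{GS}, satisfies \eqref{OBS}. We do not know which
sets $\cE(\cO)$ occur if $\cO_t$ may change only finitely many times.
\end{rem}

\section{Proof of Theorem~\ref{thm:main}}

The sensor set is assembled on the line from countably many blocks. At late times, each block observes everything except a bounded
interval. A bump can appear in this interval unnoticed, but only if it originates from a distant state of a certain large size $\Gamma$.
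An earlier part of the block detects all states of this size for some exponents and misses one of them for others. We construct this
earlier part in Proposition~\ref{prop:select} and the whole block in Proposition~\ref{prop:block}. Two facts about the free heat equation
are proved in Appendix~\ref{app}.

Sensors that detect only for large $p$, or only for large $r$, are easy to obtain by making them thin or short-lived. The difficulty is to
detect only for \emph{small} $p$. To this end, we place sensors along nodal curves, so that a large state can hide only by carrying a very
long sine wave with it. Later on, this wave is faint and wide, and thus visible in $L^p$ just for small $p$.

Several ingredients are borrowed. Hiding a bump in a large hole is the standard obstruction to observability on unbounded domains
\cite{Miller,EV,WWZZ}. Encoding a function in the zeros of its sum with a large sine wave is known from sampling theory \cite{BD}. The
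sources for the appendix are named there.

\smallskip
We use the following conventions. Let $G_t$ be the heat kernel on $\RR$, and let $\hat f(\xi)=\int\ee^{-\ii x\xi}f(x)\dd x$. A
\emph{solution} is a function $u(t)=G_t*u_0$ with $u_0\in L^p(\RR;Z)$, where $Z$ is a complex Banach space with norm $\abs{\cdot}$. Vector
values will only be needed to pass to $d\geq2$. A \emph{test solution} is a real-valued solution with Schwartz initial value. We freely use
that $\norm{u(t)}_p$ is non-increasing and that
\begin{equation}\label{eq:tail}
 \int_{\abs x\geq\rho}G_t(x)\dd x\leq\ee^{-\rho^2/(4t)} .
\end{equation}

All limits refer to a parameter $\Gamma\to\infty$, which is tacitly taken large. Constants and $o(1)$-terms are uniform in $p$, $r$, $Z$,
$u$, and in the time and space variables. We write $X\lesssim Y$ if $X\leq C(\log\Gamma)^CY$ for some constant $C$. A quantity is
\emph{negligible} if it is $O(\Gamma^{-N})$ for every $N$. A scalar Schwartz function depending on $\Gamma$ is \emph{of size $X$} if each
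of its Schwartz seminorms is $\lesssim X$. If $k$ is of size $X$, if $X$ and $\norm\phi_\infty$ are bounded by a fixed power of $\Gamma$,
and if $\rho$ is at least a fixed positive power of $\Gamma$, then
\begin{equation}\label{eq:local}
 \abs{k*\phi(x)}\lesssim X\sup_{\abs{z-x}\leq\rho}\abs{\phi(z)}+1,
\end{equation}
because the region $\abs{z-x}>\rho$ makes a negligible contribution.

A \emph{box} is a set $\cB=[\alpha_1,\alpha_2]\times[\beta,1]$ with $0<\alpha_1\leq\alpha_2\leq1$ and $0\leq\beta\leq1$. In the next two
propositions we fix a box and a margin $\kappa\in(0,\alpha_1]$, with $\kappa\leq\beta$ if $\beta>0$. We call $(p,r)$ \emph{bad} if
$(1/p,1/r)\in\cB$, and \emph{good} if
\[
 1/p\leq\alpha_1-\kappa\quad\text{or}\quad 1/r\leq\beta-\kappa\quad\text{or}\quad 1/p\geq\alpha_2+\kappa .
\]

\begin{proposition}\label{prop:select}
Let $c\coloneqq\alpha_1\kappa/56$, and let $f$ be real and of size $\Gamma$. Then there are $T_*=O(\log\Gamma)$, an open set
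$\cO^*\subseteq(0,T_*)\times\RR$, and a test solution $V$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\norm{u(T_*)}_p\leq\Gamma^{1-c}\norm u_{\cO^*,p,r}$ for all good $(p,r)$ and all solutions $u$;
\item $\norm V_{\cO^*,p,r}+\norm{V(T_*)-G_{T_*}*f}_p\to0$ uniformly for bad $(p,r)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $\gamma\coloneqq\alpha_1/8$, $K_0\coloneqq17/\alpha_1^2$, $K\coloneqq\lceil(K_0+1)/\gamma\rceil$, and
\[
 W\coloneqq\Gamma^\gamma,\quad L\coloneqq(K+6)W,\quad R\coloneqq W^{\kappa/6},\quad
 A\coloneqq\Gamma^{4/\alpha_1},\quad B\coloneqq\Gamma W .
\]
With $b(t)\coloneqq A\ee^{-\pi^2t}$, define $t_1<t_2<T_*$ by
\[
 b(t_1)=B,\qquad b(t_2)=W^{-\alpha_2-\kappa/2},\qquad b(T_*)=\Gamma^{-1}.
\]
Each of $t_1$, $t_2-t_1$, and $T_*-t_2$ is a positive multiple of $\log\Gamma$. Let $J\coloneqq(t_1,t_1+2K+1)$.

\smallskip
\emph{Step 1: The test solution and the sensor set.}
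Let $V\coloneqq v+w$, where $v(t)\coloneqq G_t*f$ and
\[
 w(t,x)\coloneqq b(t)\operatorname{Im}\bigl(\ee^{\ii\pi x}H(t,x)\bigr),\qquad
 H(t,x)\coloneqq\int_{-2L}^{2L}G_{L+t}(x-z+2\pi\ii t)\dd z .
\]
By Galilean invariance, $w$ is a test solution. Let $0\leq t\leq T_*$. Then $v(t)$ is of size $\Gamma$, and
$\abs{G_{L+t}(x+2\pi\ii t)}=G_{L+t}(x)\ee^{\pi^2t^2/(L+t)}\leq2G_{L+t}(x)$. Writing
$[\phi]\coloneqq\sum_{j\in\ZZ}\sup_{\abs{x-j}\leq1}\abs{\phi(x)}$, we thus have
\begin{equation}\label{eq:w}
 \norm{w(t)}_p\lesssim b(t)W^{1/p},\qquad [V(t)]\lesssim\Gamma+b(t)W .
\end{equation}
The integral defining $H$ equals $1$ if extended over $\RR$. Hence $H-1$ and $\partial_xH$ are negligible for $\abs x\leq L+1$, and
\begin{equation}\label{eq:V}
 V=b(t)\sin\pi x+\tilde v,\qquad\abs{\tilde v}+\abs{\partial_x\tilde v}\lesssim\frac{\Gamma}{1+x^2}\qquad\text{for }\abs x\leq L+1 .
\end{equation}
For $t\in J$, the number $b(t)$ is comparable to $\Gamma W$. So for each integer $\abs j\leq L$, the function $V(t)$ has exactly one zero
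$x_j(t)$ in $[j-\frac14,j+\frac14]$. It depends continuously on $t$, and $\abs{x_j(t)-j}\lesssim W^{-1}(1+j^2)^{-1}$. In particular,
\begin{equation}\label{eq:zeros}
 \sum_{\abs j\leq L}\abs{x_j(t)-j}\lesssim W^{-1},\qquad t\in J.
\end{equation}
Let $\cO^*$ be the union of the following open sets.
\begin{enumerate}[label=(O\arabic*)]
\item $0<t<1$ and $\abs{x-j}<\eps_j$ for some $j\in\ZZ$, where $\eps_j\coloneqq A^{-1}$ for $\abs j\leq L$ and
$\eps_j\coloneqq A^{-2/\alpha_1}$ otherwise.
\item $t\in J$ and $\abs{x-x_j(t)}<\eps\coloneqq W/\Gamma$ for some $\abs j\leq L$.
\item $t_2<t<t_2+1$ and $\abs x>R$.
\item $t_2+1<t<t_2+2$ and $x\in\bigcup_{j\in\ZZ}(j\ell,(j+\varrho)\ell)$, where $\ell\coloneqq\Gamma^{-K_0}$ and
$\varrho\coloneqq\Gamma^{-1/(\alpha_1-\kappa/2)}$.
\item $t_2+2<t<t_2+2+\delta$ and $x\in\RR$, where $\delta\coloneqq\Gamma^{-1/(\beta-\kappa/2)}$. This part is omitted if $\beta=0$.
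\end{enumerate}

\smallskip
\emph{Step 2: Proof of \textup{(ii)}.}
Let $(p,r)$ be bad. On the intervals in (O1) with $\abs j\leq L$ we have $\abs V\lesssim\Gamma$ by \eqref{eq:V}. Using \eqref{eq:w} on the
other intervals, we find that (O1) contributes $\lesssim(W/A)^{\alpha_1}\Gamma+A^{-2}\cdot AW$ to $\norm V_{\cO^*,p,r}$. On (O2) we have
$\abs V\lesssim B\eps=W^2$, and the sections have measure $\lesssim W^2/\Gamma$. This part therefore contributes
$\lesssim W^4\Gamma^{-\alpha_1}=W^{-4}$. On (O3), the norm of $v$ is negligible and that of $w$ is
$\lesssim b(t_2)W^{\alpha_2}=W^{-\kappa/2}$. For $t\geq t_2$ we have $[V(t)]\lesssim\Gamma$, so (O4) and (O5) contribute
$\lesssim\varrho^{\alpha_1}\Gamma$ and $\lesssim\delta^\beta\Gamma$, respectively. Finally, $\norm{w(T_*)}_p\lesssim W/\Gamma$. Each of these
terms is a negative power of $\Gamma$, which proves (ii).

\smallskip
\emph{Step 3: A priori bounds, and \textup{(i)} for large $p$ or $r$.}
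From now on, let $u$ be a solution with $\norm u_{\cO^*,p,r}\leq1$. The integral of $\norm{u(t)}_{L^p(\cO^*_t)}$ over any time interval of
length $1$ is then at most $1$. We use the time average $\bar u$ and the kernels $k_s$ from Proposition~\ref{prop:average}. Note that $k_s$
is of size $1$ for $2\leq s\leq T_*$.

By Proposition~\ref{prop:average}\,(c) and H\"older's inequality,
\[
 \sup_{\abs{x-j}\leq1}\abs{\bar u(0,x)}\leq C\eps_j^{-2}\int_0^1\norm{u(t)}_{L^p(j-\eps_j,j+\eps_j)}\dd t .
\]
Thus $\abs{\bar u(0,x)}\leq CA^2$ for $\abs x\leq L$. By Minkowski's inequality, the $L^p$- and $L^\infty$-norms of $\bar u(0)$ are at most
$CA^{4/\alpha_1}=C\Gamma^{16/\alpha_1^2}$. Since $u(t)=k_t*\bar u(0)$ for $t\geq2$, we obtain
\begin{equation}\label{eq:crude}
 \norm{u(t)}_q+\norm{\partial_xu(t)}_q\leq\Gamma^{K_0}\qquad\text{for }t\geq2,\ q\in\{p,\infty\},
\end{equation}
and, by \eqref{eq:local},
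\begin{equation}\label{eq:A2}
 \abs{u(2,x)}\lesssim A^2\qquad\text{for }\abs x\leq5W .
\end{equation}
The bound \eqref{eq:crude} justifies all later uses of \eqref{eq:local}.

Suppose that $1/p\leq\alpha_1-\kappa$. On each interval $(j\ell,(j+1)\ell)$, compare $u(t)$ with its mean over $(j\ell,(j+\varrho)\ell)$. For
the times in (O4), this gives
\[
 \norm{u(t)}_p\leq\varrho^{-1/p}\norm{u(t)}_{L^p(\cO^*_t)}+\ell\norm{\partial_xu(t)}_p .
\]
Integrating in $t$, we get $\norm{u(T_*)}_p\leq\Gamma^{1-\kappa/2}+1$. If $1/r\leq\beta-\kappa$, then (O5) gives
$\norm{u(T_*)}_p\leq\delta^{-1/r}\leq\Gamma^{1-\kappa/2}$. In both cases (i) holds. For the rest of the proof we assume that
$1/p\geq\alpha_2+\kappa$.

\smallskip
\emph{Step 4: The long wave is detected by \textup{(O3)}.}
Fix $0\leq\omega\in C_c^\infty(1,2)$ with $\omega\neq0$, and define
\[
 \cA\phi(x)\coloneqq\sum_{n\in\ZZ}\omega_n\phi(x+2n),\qquad\omega_n\coloneqq\frac{\omega(n/W)}{\sum_{l\in\ZZ}\omega(l/W)} .
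\]
For $\abs x\leq1$, this is an average of values of $\phi$ on $[2W-1,4W+1]$. We claim that
\begin{equation}\label{eq:wave}
 \abs{\cA u(t,x)}\lesssim BW^{-\kappa/3}\qquad\text{for }t\in J,\ \abs x\leq1 .
\end{equation}
Choose a smooth partition $1=\chi_1+\chi_2+\chi_3$ as follows. The function $\chi_1$ equals $1$ near $[-\pi,\pi]$ and is supported in
$\{\xi^2\leq(1+\gamma\kappa/16)\pi^2\}$, and $\chi_3$ equals $1$ for $\abs\xi\geq6$ and is supported in $\{\xi^2\geq3\pi^2\}$. Then $\chi_2$
has compact support disjoint from $\pi\ZZ$. For $s\in(t_2,t_2+1)$ we have
\[
 u(t)=g_1*u(s)+g_2*u(t)+g_3*u(2),
\]
where $\hat g_1=\chi_1\ee^{(s-t)\xi^2}$, $\hat g_2=\chi_2$, and $\hat g_3=\chi_3\ee^{-(t-2)\xi^2}$. We apply $\cA$ to each term.

The kernel $g_3$ is of size $\ee^{-3\pi^2t_1}=(B/A)^3$. By \eqref{eq:local} and \eqref{eq:A2}, the third term contributes
$\lesssim B^3/A+1\leq2$.

By Poisson summation, the symbol $\sum_n\omega_n\ee^{2\ii n\xi}$ of $\cA$ and its derivatives are negligible on the support of $\chi_2$. So
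$\norm{\cA g_2}_1$ is negligible, and by \eqref{eq:crude} so is the second contribution.

Since $\ee^{\pi^2(t_2-t_1)}=BW^{\alpha_2+\kappa/2}\leq\Gamma^2$, the kernel $g_1$ is of size $X\coloneqq BW^{\alpha_2+5\kappa/8}$. From
$\omega_n\leq C/W$ we get $\norm{\cA g_1}_\infty\lesssim X/W$, while $\norm{\cA g_1}_1\lesssim X$. Therefore
\[
 \norm{\cA g_1}_{p'}\lesssim XW^{-1/p}\leq BW^{-3\kappa/8}.
\]
Moreover, $\cA g_1(x-z)$ is negligible for $\abs x\leq1$ and $\abs z\leq R$. The first contribution is thus
$\lesssim BW^{-3\kappa/8}\norm{u(s)}_{L^p(\abs z>R)}+1$. Integration over $s$ proves \eqref{eq:wave}.

\smallskip
\emph{Step 5: The part \textup{(O2)} makes $u$ nearly periodic.}
For $n=0,\dots,K$, let $s_n\coloneqq t_1+2n$, $L_n\coloneqq L-nW\geq6W$, and
\[
 \Sigma_n\coloneqq\int_{s_n}^{s_n+1}\sum_{\abs j\leq L_n}\abs{u(t,j)}\dd t .
\]
Let $P_n$ be the $2$-periodic function that agrees with $\bar u(s_n)$ on $[-1,1)$. Reflection in $j=\lfloor x\rfloor$, followed by
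reflection in $j+1$, maps $x$ to $x+2$. Hence Proposition~\ref{prop:average}\,(b) gives
\[
 \abs{\bar u(s_n,x+2)-\bar u(s_n,x)}\leq C\int_{s_n}^{s_n+1}\bigl(\abs{u(t,j)}+\abs{u(t,j+1)}\bigr)\dd t .
\]
Summing these inequalities, and using the reflection in $0$ for the integral, we obtain
\begin{equation}\label{eq:periodic}
 \sup_{\abs x\leq L_n-2}\abs{\bar u(s_n,x)-P_n(x)}+\abs[\Big]{\int_{-1}^1P_n(x)\dd x}\leq C\Sigma_n .
\end{equation}
Since $\cA P_n=P_n$, it follows from \eqref{eq:wave} and \eqref{eq:periodic} that
\begin{equation}\label{eq:P}
 \norm{P_n}_\infty+\sup_{\abs x\leq L_n-2}\abs{\bar u(s_n,x)}\lesssim BW^{-\kappa/3}+\Sigma_n .
\end{equation}

Now let $n<K$ and $t\in(s_{n+1},s_{n+1}+1)$. Then $\partial_xu(t)=k_{t-s_n}'*\bar u(s_n)$. By \eqref{eq:local} and \eqref{eq:P}, we have
$\abs{\partial_xu(t,x)}\lesssim BW^{-\kappa/3}+\Sigma_n$ for $\abs x\leq L_{n+1}+1$. We insert this into
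\[
 \abs{u(t,j)}\leq\frac1{2\eps}\int_{x_j(t)-\eps}^{x_j(t)+\eps}\abs{u(t,x)}\dd x
 +\bigl(\abs{x_j(t)-j}+\eps\bigr)\sup_{\abs{x-j}\leq1}\abs{\partial_xu(t,x)},
\]
sum over $\abs j\leq L_{n+1}$, and integrate in $t$. The sections of (O2) have measure at most $1$, so their $L^1$-norm is dominated by
their $L^p$-norm. With \eqref{eq:zeros} and $L\eps\leq W^{-1}$, we arrive at
\[
 \Sigma_{n+1}\lesssim\eps^{-1}+W^{-1}\bigl(BW^{-\kappa/3}+\Sigma_n\bigr)\lesssim\Gamma W^{-\kappa/3}+W^{-1}\Sigma_n .
\]
By \eqref{eq:crude}, $\Sigma_0\leq\Gamma^{K_0+1}\leq W^K$. As $K$ does not depend on $\Gamma$, iteration yields
\begin{equation}\label{eq:Sigma}
 \Sigma_K\lesssim\Gamma W^{-\kappa/3}.
\end{equation}

\smallskip
\emph{Step 6: Proof of \textup{(i)} for small $p$.}
For $s\in(t_2,t_2+1)$, write
\[
 u(s)=k_{s-s_K}*\bigl(\bar u(s_K)-P_K\bigr)+k_{s-s_K}*P_K .
\]
On $[-R,R]$, the first term is $\lesssim\Sigma_K+1$ by \eqref{eq:local} and \eqref{eq:periodic}. By Fourier expansion, the second term
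differs from the mean of $P_K$ by at most $C\ee^{-\pi^2(s-s_K)}\norm{P_K}_\infty$. This is $\lesssim1$, because
$\ee^{-\pi^2(s-s_K)}\leq C/B$ and $\norm{P_K}_\infty\lesssim B$. Hence \eqref{eq:periodic} and \eqref{eq:Sigma} give
\[
 \norm{u(s)}_{L^p(-R,R)}\lesssim R\,\Gamma W^{-\kappa/3}=\Gamma^{1-\gamma\kappa/6}.
\]
The rest of the line is observed in (O3). Integrating over $s$, we get $\norm{u(T_*)}_p\lesssim\Gamma^{1-\gamma\kappa/6}$. Since
$c=\gamma\kappa/7$, this proves (i).
\end{proof}

We next convert the dichotomy at the level $\Gamma$ into one for the observability constant. It is essential that the number $73$ below
does not depend on $n$, and that $M_n$ does not depend on the box.

\begin{proposition}\label{prop:block}
There are constants $c_0>0$ and $M_n$, $n\in\NN$, independent of $\cB$ and $\kappa$, with the following property. For all $n\in\NN$ and
$\zeta>0$ there are an open set $\cO\subseteq(0,3)\times\RR$ and a test solution $V$ such that:
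\begin{enumerate}[label=\textup{(\roman*)}]
\item $\norm{u(3)}_p\leq73\norm u_{\cO,p,1}+\zeta\norm u_{\cO,p,r}$ for all good $(p,r)$ and all solutions $u$;
\item $\norm{u(3)}_p\leq M_n\norm u_{\cO,p,1}$ for all $p$ and all solutions $u$;
\item $\norm V_{\cO,p,r}\leq1/n$ and $\norm{V(4)}_p\geq c_0$ for all bad $(p,r)$;
\item $\abs{\{t\colon x\in\cO_t\}}\geq1/72$ for all $x\in\RR$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix once and for all $0\leq g\in C_c^\infty(0,1)$ with $g\neq0$, and set $c_0\coloneqq\frac12\inf_p\norm{G_3*g}_p>0$. Choose $h$, depending
only on $n$, such that $\norm{G_s*g}_{L^p(\abs x>h)}\leq1/(4n)$ for all $s\in(0,2]$ and all $p$.

Let $\eta\coloneqq c/12$ with $c$ from Proposition~\ref{prop:select}. Take $\lambda=\sqrt{\log\Gamma}$, $D\geq\lambda$, and $f$ from
Proposition~\ref{prop:transport}. With $\Lambda\coloneqq\log\Gamma$, the function $f(\cdot/\Lambda)$ is still of size $\Gamma$. We apply
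Proposition~\ref{prop:select} to it and pull back by $(t,x)\mapsto(\Lambda^2t,\Lambda x)$. This yields a time
$\sigma=T_*/\Lambda^2\to0$, an open set $\cO'\subseteq(0,\sigma)\times\RR$, and a test solution $V$ such that
\begin{align}
 \norm{u(\sigma)}_p&\leq\Lambda^2\Gamma^{1-c}\norm u_{\cO',p,r}&&\text{for good }(p,r),\label{eq:good}\\
 \norm V_{\cO',p,r}+\sup_{t\geq\sigma}\norm{V(t)-G_t*f}_p&=o(1)&&\text{for bad }(p,r).\label{eq:bad}
\end{align}
We show that for large $\Gamma$ the assertions hold with
\[
 \cO\coloneqq\cO'\cup\bigl\{\sigma<t<1,\ x<D-3\lambda\sqrt t\bigr\}\cup\bigl\{1<t<3,\ \abs x>h\bigr\}.
\]
For $t\in(\frac1{72},\frac1{36})$, the section $\cO_t$ contains $(-\infty,D/2)\supseteq[-h,h]$. This gives (iv).
Proposition~\ref{prop:average}\,(d) gives (ii) with $M_n\coloneqq M(h,2)$.

Since $f$ is supported in $[D,\infty)$, estimate \eqref{eq:tail} shows that
\[
 \norm{G_t*f}_{L^p(x<D-3\lambda\sqrt t)}\leq\Gamma^{-9/4}\norm f_p=o(1).
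\]
For $t>1$ we have $\norm{G_t*f-G_{t-1}*g}_p=o(1)$. Together with \eqref{eq:bad} and the choice of $h$ and $c_0$, this proves (iii).

For (i), let $(p,r)$ be good, and abbreviate $N_r\coloneqq\norm u_{\cO,p,r}$, so that $N_1\leq3N_r$. By averaging, there are
$\tau_1\in(\eta^2/18,\eta^2/9)$ and $\tau_2\in(\frac1{72},\frac1{36})$ with
\[
 \norm{u(\tau_1)}_{L^p(x<(1-\eta)D)}\leq18\eta^{-2}N_1,\qquad\norm{u(\tau_2)}_{L^p(x<D/2)}\leq72N_1 .
\]
Split $u(\tau_1)=\phi_1+\phi_2$, where $\phi_2$ is the restriction to $[(1-\eta)D,\infty)$, and set $u_i(t)\coloneqq G_{t-\tau_1}*\phi_i$.
By \eqref{eq:good} and Proposition~\ref{prop:average}\,(d),
\begin{align*}
 \norm{\phi_2}_p&\leq\Lambda^2\Gamma^{1-12\eta}N_r,\\
 \norm{G_{1+\eta}*\phi_2}_p&\leq\norm{u(1+\eta)}_p+\norm{\phi_1}_p\leq\bigl(M(h,\eta)+18\eta^{-2}\bigr)N_1 .
\end{align*}
Proposition~\ref{prop:transport}\,(b) therefore gives $\norm{u_2(t)}_{L^p(-h,h)}=o(1)N_r$ for $t\in[2,3]$.

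By \eqref{eq:tail}, we also have $\norm{u_2(\tau_2)}_{L^p(x<D/4)}\leq\ee^{-9D^2/4}\norm{\phi_2}_p=o(1)N_r$. Hence the norm of
$u_1(\tau_2)$ on $(-\infty,D/4)$ is at most $72N_1+o(1)N_r$. On $[D/4,\infty)$, whose distance from $[-h,h]$ tends to infinity, it is at most
$18\eta^{-2}N_1$. Using \eqref{eq:tail} once more, we get $\norm{u_1(t)}_{L^p(-h,h)}\leq72N_1+o(1)N_r$ for $t\in[2,3]$. Altogether,
\[
 \norm{u(3)}_p\leq\int_2^3\bigl(\norm{u(t)}_{L^p(-h,h)}+\norm{u(t)}_{L^p(\abs x>h)}\bigr)\dd t\leq73N_1+o(1)N_r .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly, (c) implies (a).

\smallskip
\emph{\textup{(a)} implies \textup{(b)}.}
Stability under increasing $r$ is H\"older's inequality. By density, it suffices to test \eqref{OBS} with Schwartz initial values. For
these, $\abs{u(t,x)}\leq C(1+\abs x)^{-d-1}$ on $[0,T]\times\RR^d$. By dominated convergence, $p\mapsto\norm{u(t)}_{L^p(\cO_t)}$ is thus
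continuous, uniformly in $t$. Moreover, the $L^r(0,T)$-norm of a bounded function is continuous in $r\in[1,\infty]$. So both sides of
\eqref{OBS} are continuous in $(p,r)$. The set of exponents for which \eqref{OBS} holds with $C_\obs=n$ is therefore closed, and $\cE(\cO)$
is the union of these sets over $n\in\NN$.

\smallskip
\emph{\textup{(b)} implies \textup{(c)}.}
By parabolic scaling we may assume that $T=4$. We first treat $d=1$, for solutions with values in any Banach space, and use the coordinates
$(1/p,1/r)\in(0,1]\times[0,1]$ for $S$.

Write $S$ as an increasing union of compact sets $F_n$, each of which is stable under decreasing the second coordinate. Let
$(n_m,\cB_m)$, $m\in\NN$, enumerate all pairs $(n,\cB)$ in which $\cB$ is a box with rational corners that is disjoint from $F_n$. By
compactness, there is a margin $\kappa_m$ for $\cB_m$ such that all points of $F_{n_m}$ are good. Apply Proposition~\ref{prop:block} to
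$\cB_m$, $\kappa_m$, $n_m$, and $\zeta=2^{-m}$ to obtain $\cO^m$ and $V_m$. Choose a bounded open interval $I_m$ with
\[
 \norm{V_m(t)}_{L^p(\RR\setminus I_m)}\leq1/n_m\qquad\text{for all }t\in[0,4]\text{ and all }p .
\]
After translating $\cO^m$, $V_m$, and $I_m$ in space, we may assume that the $1$-neighborhoods $I_m'$ of the $I_m$ are pairwise disjoint.
With $U\coloneqq\RR\setminus\bigcup_m\overline{I_m}$, define
\[
 \cO\coloneqq\bigl((0,4)\times U\bigr)\cup\bigcup_{m\in\NN}\bigl(\cO^m\cap((0,4)\times I_m)\bigr).
\]
This set is open, and it satisfies \eqref{eq:fraction} by Proposition~\ref{prop:block}\,(iv).

Let $(p,r)\notin S$ and $n\in\NN$. The segment $\{1/p\}\times[1/r,1]$ is disjoint from $F_n$, so it lies in some $\cB_m$ with $n_m=n$. Then
$\norm{V_m}_{\cO,p,r}\leq5/n$ and $\norm{V_m(4)}_p\geq c_0$. As $n$ is arbitrary, \eqref{OBS} fails.

Now let $(1/p,1/r)\in F_n$ for some $n$, and let $u$ be a solution. Choose $\psi_m\in C_c^\infty(I_m')$ with $0\leq\psi_m\leq1$, with
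$\psi_m=1$ on $I_m$, and with first and second derivatives bounded uniformly in $m$. Set
\[
 u_m(t)\coloneqq G_t*(\psi_mu(0)),\qquad e_m\coloneqq\psi_mu-u_m .
\]
Then $e_m(0)=0$ and $(\partial_t-\partial_x^2)e_m=\psi_m''u-2\partial_x(\psi_m'u)$. Duhamel's formula and Minkowski's inequality give
\[
 e(t)\coloneqq\Bigl(\sum_m\norm{e_m(t)}_p^p\Bigr)^{1/p}\leq C\int_0^t(t-s)^{-1/2}\norm{u(s)}_{L^p(U)}\dd s .
\]
By Young's inequality, $\norm e_{L^r(0,4)}\leq C\norm u_{\cO,p,r}$. Up to two points, $\cO^m_t\cap I_m'$ is contained in $\cO_t$. Hence
\[
 N(t)\coloneqq\Bigl(\sum_m\norm{u_m(t)}_{L^p(\cO_t^m)}^p\Bigr)^{1/p}\leq\norm{u(t)}_{L^p(\cO_t)}+e(t).
\]
We estimate $u_m(3)$ by Proposition~\ref{prop:block}\,(i) if $n_m\geq n$, and by Proposition~\ref{prop:block}\,(ii) otherwise. With
$C_n\coloneqq\max\{73,M_1,\dots,M_n\}$, Minkowski's inequality yields
\[
 \Bigl(\sum_m\norm{u_m(3)}_p^p\Bigr)^{1/p}\leq C_n\norm N_{L^1(0,4)}+\sum_m2^{-m}\norm N_{L^r(0,4)}\leq CC_n\norm u_{\cO,p,r}.
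\]
Since $u=u_m+e_m$ on $I_m$, we have for $t\in(3,4)$ that
\[
 \norm{u(4)}_p\leq\norm{u(t)}_p\leq\norm{u(t)}_{L^p(U)}+e(t)+\Bigl(\sum_m\norm{u_m(3)}_p^p\Bigr)^{1/p}.
\]
Integration over $t$ proves \eqref{OBS}. Thus $\cE(\cO)=S$.

For $d\geq2$ we take $\cO\times\RR^{d-1}$. If $(p,r)\notin S$, the solutions $V_m(t,x_1)\prod_{i=2}^dG_{1+t}(x_i)$ violate \eqref{OBS}. Let
$(p,r)\in S$ and $u(t)=\ee^{t\Delta}u_0$, and denote by $\Delta'$ the Laplacian in $x_2,\dots,x_d$. Then
$\tilde u(t)\coloneqq\ee^{(4-t)\Delta'}u(t)$ is a solution on the line with values in $Z=L^p(\RR^{d-1})$. It satisfies $\tilde u(4)=u(4)$ and
$\norm{\tilde u(t)}_{L^p(\cO_t;Z)}\leq\norm{u(t)}_{L^p(\cO_t\times\RR^{d-1})}$. So \eqref{OBS} follows from the one-dimensional estimate.
\end{proof}

\appendix

\section{Two estimates for the heat equation on the line}\label{app}

The first estimate rests on the classical series solution of the sideways Cauchy problem with Gevrey data. It goes back to Holmgren and
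Tychonoff and also underlies the flatness approach to control \cite{LMR}. Fix $0\leq\vartheta\in C_c^\infty(0,1)$ with $\int\vartheta=1$ and
$\abs{\vartheta^{(l)}}\leq C^{l+1}(l!)^{3/2}$ for all $l$. For a solution $u$, set
\[
 \bar u(t)\coloneqq\int_0^1\vartheta(s)u(t+s)\dd s .
\]
Part (d) below is a special case of observability from thick sets. We include it because we need a constant independent of $p$ and $Z$.

\begin{proposition}\label{prop:average}
There is a Schwartz function $k_2$ with integral $1$ such that the following holds for all solutions $u$, all $t\geq0$, and all $x\in\RR$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $u(t+s)=k_s*\bar u(t)$ for $s\geq2$, where $k_s\coloneqq\ee^{(s-2)\partial_x^2}k_2$.
\item $\abs{\bar u(t,x+z)+\bar u(t,x-z)}\leq C\int_t^{t+1}\abs{u(s,x)}\dd s$ for $\abs z\leq2$.
\item $\abs{\bar u(t,x+z)}\leq C_\rho\,\eps^{-2}\int_t^{t+1}\norm{u(s)}_{L^1(x-\eps,x+\eps)}\dd s$ for $\abs z\leq\rho$ and $0<\eps\leq1$.
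\item $\norm{u(t+\eta)}_p\leq M(h,\eta)\int_t^{t+\eta}\norm{u(s)}_{L^p(\RR\setminus[-h,h])}\dd s$ for all $h,\eta>0$.
\end{enumerate}
The constants depend only on the indicated parameters.
\end{proposition}

\begin{proof}
The average $\bar u(t)$ arises from $u(t)$ by the multiplier $a(\xi)=\int\vartheta(s)\ee^{-s\xi^2}\dd s$. We have $a\geq\ee^{-\xi^2}$ and
$\abs{a^{(l)}}\leq C_l(1+\abs\xi)^la$. So $\hat k_2\coloneqq\ee^{-2\xi^2}/a$ is a Schwartz function, and (a) follows.

For $s>0$, the function $u(t+s,\cdot)$ is entire, and its Taylor series at $x$ converges locally uniformly in $(s,z)$. We replace
$\partial_x^{2l}$ by $\partial_s^l$ in this series and integrate by parts. This gives
\begin{equation}\label{eq:sideways}
 \bar u(t,x+z)=\int_0^1\bigl(\Theta_0(s,z)u(t+s,x)+\Theta_1(s,z)\partial_xu(t+s,x)\bigr)\dd s,
\end{equation}
where $\Theta_i(s,z)\coloneqq\sum_{l\geq0}(-1)^l\vartheta^{(l)}(s)z^{2l+i}/(2l+i)!$. These functions are smooth and vanish for $s$ outside
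the support of $\vartheta$. Since $\Theta_1$ is odd in $z$, we obtain (b).

For $\Theta=\Theta_i(\cdot,z)$, let $F(y)\coloneqq\int\Theta(s)u(t+s,x+y)\dd s$. Then $F''(y)=-\int\Theta'(s)u(t+s,x+y)\dd s$. Taylor's
formula shows that
\[
 \abs{F(0)}+\abs{F'(0)}\leq C\eps^{-2}\bigl(\norm F_{L^1(-\eps,\eps)}+\norm{F''}_{L^1(-\eps,\eps)}\bigr).
\]
Together with \eqref{eq:sideways}, this proves (c).

For (d), we may assume by scaling that $\eta=2$. Estimate $\bar u(t)$ on $[-h,h]$ by (c) with $x=h+1$ and $\eps=1$, and elsewhere by its
definition. Then apply (a).
\end{proof}

The second estimate concerns initial values at a large distance $D$ that produce a bump near the origin while the solution stays globally
bounded at a later time. It determines their size up to an arbitrarily small relative error in the logarithm. The proof uses an outer
function as a causal filter that shifts low frequencies against the direction of causality. Filters with this effect are known from the
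prediction of band-limited signals, see, e.g., \cite{Dok}.

\begin{proposition}\label{prop:transport}
For every $\eta\in(0,1/12]$ there is $\mu\geq1$ such that the following holds with $\lambda\coloneqq\sqrt{\log\Gamma}$ and
$D\coloneqq\mu\lambda$, as $\Gamma\to\infty$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For each real $g\in C_c^\infty(0,1)$ there is a real $f$ of size $\Gamma$, supported in $[D,\infty)$, with $G_1*f\to g$ in
$L^1\cap L^\infty$.
\item Fix $h>0$. Uniformly in $s\in[3/2,3]$ and in $\phi\in L^p(\RR;Z)$ supported in $[(1-\eta)D,\infty)$, we have
\[
 \norm{G_s*\phi}_{L^p(-h,h)}\leq o(1)\norm{G_{1+\eta}*\phi}_p+\Gamma^{11\eta-1}\norm\phi_p .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Choose a smooth even function $\varphi$ with $\varphi(\xi)=\xi^2$ for $\abs\xi\leq1-\eta$, with
$(1-\eta)^2\leq\varphi(\xi)\leq\min\{\xi^2,1\}$ otherwise, and with $\varphi(\xi)=1$ for $\abs\xi\geq2$. Let $\psi$ be the real even Schwartz
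function with $\hat\psi=1-\varphi$, and let $\nu\coloneqq2\psi\1_{(0,\infty)}$. Then $\hat\nu=1-\varphi-\ii\theta$, where $\theta$ is real,
odd, and smooth with bounded derivatives. From $\abs x=\pi^{-1}\int(1-\cos x\xi)\xi^{-2}\dd\xi$ we obtain
\[
 \mu\coloneqq\theta'(0)=\int\abs x\psi(x)\dd x=\frac1\pi\int\frac{\varphi(\xi)}{\xi^2}\dd\xi\geq\frac{4(1-\eta)}\pi\geq1 .
\]
Define
\[
 \Phi_\lambda(\xi)\coloneqq\lambda^2\bigl(1-\hat\nu(\xi/\lambda)\bigr)-\ii\mu\lambda\xi .
\]
Its real part is $\lambda^2\varphi(\xi/\lambda)$, and each of its derivatives is $O(\lambda)$. We record two further properties.

First, for $\tau\in\RR$, the function $\ee^{\tau\Phi_\lambda}$ is the Fourier transform of a finite real measure supported in
$[\tau\mu\lambda,\infty)$. To see this, expand the exponential into convolution powers of the dilated function $\nu$, which is integrable and
supported in $[0,\infty)$.

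Second, $\Phi_\lambda(\xi)-\xi^2=\lambda^2F(\xi/\lambda)$ with $F(\xi)=\varphi(\xi)-\xi^2+\ii(\theta(\xi)-\mu\xi)$. Here
$\operatorname{Re}F\leq0$, $F(0)=F'(0)=F''(0)=0$, and $F'''$ is bounded. For $\tau\in[1,2]$, the function
$m_{\lambda,\tau}\coloneqq\ee^{\tau(\Phi_\lambda-\xi^2)}$ therefore satisfies
\begin{equation}\label{eq:m}
 \abs{m_{\lambda,\tau}(\xi)-1}+\abs{m_{\lambda,\tau}'(\xi)}\leq C(1+\abs\xi)^3/\lambda .
\end{equation}
Below we also use the inequality $\norm k_1\leq C\norm{\hat k}_{H^1}$.

(a) Let $\hat f\coloneqq\ee^{\Phi_\lambda}\hat g$. Then $f$ is real and supported in $[D,\infty)$. It is of size $\Gamma$ because
$\abs{\ee^{\Phi_\lambda}}\leq\Gamma$. The Fourier transform of $G_1*f-g$ is $(m_{\lambda,1}-1)\hat g$, which tends to $0$ in $H^1\cap L^1$ by
\eqref{eq:m}.

(b) Let $\tau\coloneqq1+\eta$, $\tilde\lambda\coloneqq(1-3\eta)\lambda$, $\Phi\coloneqq\Phi_{\tilde\lambda}$, and
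$m\coloneqq m_{\tilde\lambda,\tau}$. Let $\chi$ be a smooth cutoff that equals $1$ on $\{\abs\xi\leq1-2\eta\}$ and is supported in
$\{\abs\xi\leq1-\eta\}$, and set $\tilde\chi\coloneqq\chi(\cdot/\tilde\lambda)$. The functions
$k\coloneqq\chi(\cdot/\sqrt\lambda)\,G_{s-\tau}$ form a bounded subset of the Schwartz space, and $\norm{k-G_{s-\tau}}_1=o(1)$. It thus
suffices to estimate $k*G_\tau*\phi$. Since $\abs m=1$ on the support of $\tilde\chi$, we have
\[
 \hat k\,\ee^{-\tau\xi^2}
 =\hat k\,\ee^{-\tau\Phi}+\hat k\tilde\chi\,(1-\overline m)\,\ee^{-\tau\xi^2}
 +\hat k\,(1-\tilde\chi)\bigl(\ee^{-\tau\xi^2}-\ee^{-\tau\Phi}\bigr).
\]
As $\tau\mu\tilde\lambda\leq(1-2\eta)D$, the first multiplier maps $\phi$ to a function supported in $[\eta D-\sqrt\lambda,\infty)$. This
function vanishes on $(-h,h)$ for large $\Gamma$. By \eqref{eq:m}, the second multiplier contributes at most
$C\lambda^{-1}\norm{G_\tau*\phi}_p$. On the support of $1-\tilde\chi$ we have
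\[
 \xi^2\geq\operatorname{Re}\Phi(\xi)\geq(1-2\eta)^2\tilde\lambda^2\geq(1-10\eta)\lambda^2 .
\]
So the third multiplier has $H^1$-norm at most $C\lambda\Gamma^{10\eta-1}$, and it contributes at most $\Gamma^{11\eta-1}\norm\phi_p$.
\end{proof}

\end{document}
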